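# The Limits of Choosing a Budget of Points in the Screened Sinkhorn Dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Screenkhorn algorithm of Alaya, Bérar, Gasso and Rakotomamonjy fixes most dual variables of a regularized transport problem at a threshold and optimizes the others above it. It chooses the kept variables by sorting the row and column sums of the Gibbs kernel. We study how far this choice can be improved. Consider $n\times n$ problems with uniform marginals, in which a fraction $b$ of the rows and of the columns is kept. Score a choice by the decrease of the dual objective from the best constant potentials, with the threshold optimized. For $b<1/2$, sorting attains at least $(1-2b)/(2-2b)$ of the best score, for every cost and regularization. No deterministic rule that sees only the row and column sums guarantees more. For each fixed $b<1/2$, a randomized polynomial-time rule that reads the whole kernel guarantees $\Omega(\sqrt{1-2b})$ in expectation. Under the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, this order is optimal and no polynomial-time rule guarantees a constant above $1/2$. For $1/2<b<1$, guaranteeing any inverse polynomial fraction is NP-hard.

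## 1 Introduction

Entropic regularization turns optimal transport (OT) into a matrix scaling problem, which Sinkhorn's algorithm solves by repeated passes over a dense kernel (Cuturi, 2013). One way to lower the cost is to update only some of the dual variables. Greenkhorn (Altschuler et al., 2017) picks one at a time. Screenkhorn (Alaya et al., 2019), inspired by safe feature elimination for the Lasso (El Ghaoui et al., 2010), picks a budget of rows and columns once and freezes the rest.

Alaya et al. study the marginal violations and the objective error of their output. They do not compare their kept sets with other sets of the same size. Later work has developed safe screening for unbalanced OT (Su et al., 2023) and compared Screenkhorn experimentally with kernel sparsification (Li et al., 2023). We know of no earlier approximation ratio or hardness result for the selection step. In general sparse optimization, selection by individual scores has guarantees that depend on restricted condition numbers (Das and Kempe, 2011; Elenberg et al., 2018); see Lin et al. (2026) for a conditional barrier of this kind in sparse least squares. The condition numbers of the Sinkhorn dual are unbounded as the regularization decreases.

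We ask what fraction of the best possible decrease of the dual objective a selection rule can guarantee. For uniform marginals, a kept fraction $b$ and an optimized threshold, we prove the following.

- **Sorting.** For $b<1/2$, the sets kept by Screenkhorn guarantee the fraction $(1-2b)/(2-2b)$.
- **Static rules.** This constant is exactly optimal among deterministic rules that see only row and column sums. Randomized rules of this kind are limited to $O(1-2b)$.
- **Polynomial-time rules.** For fixed $b<1/2$, semidefinite programming guarantees $\Omega(\sqrt{1-2b})$ in expectation. Under the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no such rule exceeds $\min\{1/2,O(\sqrt{1-2b})\}$. Sorting is then asymptotically optimal as $b\to0$.
- **A threshold at one half.** For $1/2<b<1$, every inverse polynomial guarantee is NP-hard.

We build on several known ideas. The rounding step is that of Raghavendra and Tan (2012), with the conditioning argument also due to Barak et al. (2011). The conditional lower bounds start from theorems of Raghavendra et al. (2012) and Manurangsi (2017). At small regularization, our problem becomes a bipartite independent set problem with one budget per side. Our reductions in that regime are close to those for constrained bipartite vertex cover (Kuo and Fuchs, 1987) and for budgeted bipartite independent set, where a tight factor $1/2$ is known under SSEH (Doron-Arad and Shachnai, 2023).

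Section 2 recalls the dual problem, and Section 3 defines the selection problem. Section 4 states the results, and Section 5 evaluates them at typical budgets. The proofs are in the supplementary material.

*Notation.* We write $r(T)$ and $c(T)$ for the row and column sums of a matrix $T$, and $T(X)$ for the sum of its entries over a set $X$ of index pairs. Similarly, $\mu(I)=\sum_{i\in I}\mu_i$. The set $I$ has indicator vector $\mathbf 1_I$ and complement $I^\complement$. We put $\psi(t)=e^t-1-t$. The symbols $\alpha_1,\alpha_2,\dots$ denote positive absolute constants.

## 2 Regularized discrete OT

**Dual problem.** Let $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$ be positive probability vectors. A nonnegative cost matrix $C$ and a parameter $\eta>0$ define the Gibbs kernel $K=e^{-C/\eta}$. Every matrix with entries in $(0,1]$ arises in this way. The dual of the regularized OT problem is the minimization of
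$$\Psi(u,v)=\sum_{i,j}K_{ij}e^{u_i+v_j}-\langle u,\mu\rangle-\langle v,\nu\rangle .$$

**Constant potentials.** Put $Q=K/\sum_{i,j}K_{ij}$, $r=r(Q)$ and $c=c(Q)$. We write $\mathbb E_Q$ for the average over $(i,j)\sim Q$. The minimum of $\Psi$ over constant vectors is $\Psi_0=1+\log\sum_{i,j}K_{ij}$, and the corresponding plan is $Q$. This is the best that can be done when every variable is screened. We call $\Delta=\Psi_0-\min\Psi$ the initial gap.

## 3 Screened dual with a budget of points

**Gain of a screening.** A screening with kept sets $(I,J)$ allows the potentials
$$u=u_0\mathbf 1+x,\quad v=v_0\mathbf 1+y,\qquad x,y\ge0,\quad \operatorname{supp}x\subseteq I,\quad \operatorname{supp}y\subseteq J,\tag{1}$$
where $u_0,v_0\in\mathbb R$ are the thresholds. Screenkhorn's output has this form, with $e^{u_0}=\varepsilon/\kappa$ and $e^{v_0}=\varepsilon\kappa$ for its parameters $\varepsilon,\kappa$.

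Define $s$ by $e^{-s}=e^{u_0+v_0}\sum_{i,j}K_{ij}$, and put
$$w_{ij}=x_i+y_j-s,\qquad \ell(x,y)=\langle\mu-r,x\rangle+\langle\nu-c,y\rangle .$$
Then $\Psi_0-\Psi(u,v)$ equals the concave function
$$F(x,y,s)=\langle\mu,x\rangle+\langle\nu,y\rangle-s+1-\mathbb E_Qe^{w}=\ell(x,y)-\mathbb E_Q\psi(w).\tag{2}$$
The *gain* of $(I,J)$ is
$$G(I,J)=\max_{x,y,s}F(x,y,s)=\max_{x,y}\big\{\langle\mu,x\rangle+\langle\nu,y\rangle-\log\mathbb E_Qe^{x_i+y_j}\big\},\tag{3}$$
with $x,y$ as in (1). It satisfies $0\le G(I,J)\le\Delta$. Like the screened problem of Alaya et al., it can be computed from $r$, $c$ and the $I\times J$ submatrix of $Q$.

**Selection rules.** Except in Proposition 1, we take $m=n$, uniform marginals and an integer budget $k=bn$. We write
$$\gamma=1-2b,\qquad \mathrm{OPT}=\max_{|I|,|J|\le k}G(I,J).$$
A *rule* outputs sets with $|I|,|J|\le k$. It has *ratio* $\rho$ if its expected gain is at least $\rho\,\mathrm{OPT}$ for every kernel. It is *static* if it sees $K$ only through $r(K)$ and $c(K)$. In statements about running time, $b$ is a fixed rational number and $K$ is a rational matrix written in binary.

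> **Algorithm 1: sorting rule with budgets $(n_b,m_b)$**
> 1. Let $\hat I$ index the $n_b$ largest ratios $\mu_i/r_i$ and $\hat J$ the $m_b$ largest ratios $\nu_j/c_j$, with ties broken arbitrarily.
> 2. Solve (3) for $(\hat I,\hat J)$.

Step 1 is the selection made by Screenkhorn. Step 2 differs from Screenkhorn in that it minimizes $\Psi$ itself and treats the threshold as one more variable.

*Remark 1.* Our lower bounds hold for every choice of $\varepsilon,\kappa$ and every solver, since (3) maximizes over all potentials of the form (1). The positive result does need Step 2. Suppose that the marginals are uniform, $K$ is symmetric, its $k$ smallest row sums are equal, and the others are larger. The formulas of Alaya et al. then give $\kappa=1$ and $\varepsilon^2=\max_i\mu_i/r_i(K)$. Their screened problem is solved by $x=y=0$, with $s<0$, so that $F=-\psi(-s)<0$.

**The role of one half.** Define
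$$\operatorname{cut}(I,J)=Q(I\times J)+Q(I^\complement\times J^\complement),\qquad \ell(I,J)=\ell(\mathbf 1_I,\mathbf 1_J).$$

**Lemma 1.**
*(i) For $0\le\sigma\le1$, one has $G(I,J)\ge\sigma\,\ell(I,J)-\sigma^2\operatorname{cut}(I,J)$.*

*(ii) If $\mu\le(1+\theta)r$, $\nu\le(1+\theta)c$ and $q=Q(I^\complement\times J^\complement)\ge2\theta>0$, then $G(I,J)\le4\theta^2/q$.*

When $Q$ has nearly uniform marginals, every admissible cut is at least about $1-2b$. As $b$ approaches $1/2$, small cuts become possible. Moving all kept variables together can then gain much more than their individual scores suggest.

## 4 Theoretical guarantees and lower bounds

The first result allows arbitrary marginals, with budgets measured by mass. For uniform marginals, this is the same as counting points.

**Proposition 1.** *Let $(\hat I,\hat J)$ be the sets of Algorithm 1, and suppose that $\mu(\hat I),\nu(\hat J)\le b$ with $0<b<1/2$. For all $I,J$ with $\mu(I)\le\mu(\hat I)$ and $\nu(J)\le\nu(\hat J)$,*
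$$G(\hat I,\hat J)\ \ge\ \frac{1-2b}{2-2b}\,G(I,J).$$

The constant cannot be improved by a deterministic static rule, even on problems that another screening solves almost exactly.

**Proposition 2.** *Let the marginals be uniform and $1\le k\le n-2$. Put $\rho=\frac{1-2b}{2-2b}$ if $b<1/2$, and $\rho=\frac{b}{(1-b)(n-1)}$ otherwise.*

*(i) For every deterministic static rule and every $\theta>0$, there is a kernel with $\Delta>0$ and $\mathrm{OPT}\ge(1-\theta)\Delta$ on which the rule gains at most $(\rho+\theta)\Delta$.*

*(ii) If $b<1/2$, every randomized static rule has ratio at most $\alpha_1(1-2b)$.*

Part (i) also explains why we compare gains. The remaining gap $\Delta-G$ of a deterministic static rule is not bounded by any multiple of the best remaining gap.

Reading the whole kernel improves the order of the ratio near $b=1/2$.

**Proposition 3.** *For uniform marginals and every fixed rational $b\in(0,1/2)$, there is a randomized polynomial-time rule with ratio at least $\alpha_2\sqrt{1-2b}$.*

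This rule solves semidefinite programs of size $n^{O(\gamma^{-2})}$, so it is not a practical accelerator. Its purpose is to show that the next lower bound is tight.

SSEH (Raghavendra and Steurer, 2010) asserts that for every $\theta>0$ there is a $\delta>0$ for which the following is NP-hard: decide whether a graph has a set of volume $\delta$ with edge expansion at most $\theta$, or whether all such sets have expansion at least $1-\theta$.

**Proposition 4.** *Let the marginals be uniform and let $b$ be a fixed rational number.*

*(i) Let $1/2<b<1$ and $d\in\mathbb N$. No deterministic polynomial-time rule has ratio $n^{-d}$ unless $\mathsf P=\mathsf{NP}$, and no randomized one does unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*(ii) Let $0<b\le1/2$, and assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No randomized polynomial-time rule has a constant ratio larger than $\min\{1/2,\alpha_3\sqrt{1-2b}\}$.*

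## 5 Numerical values of the bounds

Alaya et al. report their experiments by decimation factor $1/b$. The following table evaluates Propositions 1 and 2 for uniform marginals.

| Decimation factor | 100 | 10 | 5 | 3 | 2 |
|---|---|---|---|---|---|
| Worst-case ratio of sorting | $49/99$ | $4/9$ | $3/8$ | $1/4$ | at most $1/(n-1)$ |

Under the assumptions of Proposition 4(ii), no polynomial-time rule raises any of these entries to a constant above $1/2$. At decimation factor 10, arbitrary polynomial preprocessing can therefore improve the guarantee by a factor of at most $9/8$.

## 6 Conclusion

For uniform marginals, an optimized threshold and $b<1/2$, Screenkhorn's sorting has the best ratio of any deterministic static rule. Under SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it is also nearly the best polynomial-time rule at high decimation, and the best polynomial-time ratio has order $\sqrt{1-2b}$. These are worst-case statements about the dual objective over arbitrary costs. They leave open the exact polynomial-time constant at each $b$, and the best ratios for geometric costs or for marginal violations.

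## 7 Supplementary material

### 7.1 Proof of Lemma 1

(i) In (2), take $x=\sigma\mathbf 1_I$, $y=\sigma\mathbf 1_J$ and $s=\sigma$. Then $w=\sigma$ on $I\times J$, $w=-\sigma$ on $I^\complement\times J^\complement$, and $w=0$ elsewhere. The claim follows from $\psi(\pm\sigma)\le\sigma^2$.

(ii) Since $x,y\ge0$, we have $\ell(x,y)\le\theta(\mathbb E_Qw+s)$. Also $\mathbb E_Q\psi(w)\ge q\psi(-s)$. Hence
$$F\le\mathbb E_Q\big[\theta w-\tfrac12\psi(w)\big]+\big[\theta s-\tfrac q2\psi(-s)\big].$$
For $z\ge-1$ one has $\sup_t\{zt-\psi(t)\}=(1+z)\log(1+z)-z\le z^2$. The two terms are therefore at most $2\theta^2$ and $2\theta^2/q$. ∎

### 7.2 Proof of Proposition 1

**Decoupling rows and columns.** Put $p(t)=\psi(-t)$ and $g(t)=p(\max\{t,0\})$, and define
$$A_I(s)=\sum_{i\in I}\max_{x_i\ge0}\big\{\mu_ix_i-e^{-s}r_i(e^{x_i}-1)\big\}=\sum_{i\in I}\mu_i\,g\Big(s+\log\frac{\mu_i}{r_i}\Big).$$
Define $\bar A_J$ in the same way for columns. For $x,y\ge0$ we have $e^{x_i+y_j}\ge e^{x_i}+e^{y_j}-1$, with equality if $x_i=0$ or $y_j=0$. Thus
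$$G(I,J)\le\max_s\{A_I(s)+\bar A_J(s)-p(s)\},\tag{4}$$
with equality if $I$ or $J$ is empty.

The function $g$ is nonnegative and nondecreasing. So the mass conditions give $A_I\le A_{\hat I}$ and $\bar A_J\le\bar A_{\hat J}$ at every $s$. Write $A=A_{\hat I}$ and $S=G(\hat I,\hat J)$. The equality case of (4) gives $A-p\le S$. It suffices to prove
$$2A(s)-p(s)\le\frac{2-2b}{\gamma}\,S\qquad\text{for all }s,\tag{5}$$
because the same bound then holds for $\bar A_{\hat J}$, and we can average the two.

**Expansion at the best one-sided threshold.** Since $0\le A'<b$, the function $A-p$ has a maximizer $s_0$. Put $a=A'(s_0)=p'(s_0)\in[0,b)$. Every $f$ with locally Lipschitz derivative satisfies
$$f(s_0+\tau)=f(s_0)+f'(s_0)(1-e^{-\tau})+\int_0^\tau(1-e^{t-\tau})\,(f''+f')(s_0+t)\,dt .$$
For either sign of $\tau$, the integral is taken against a nonnegative measure of total mass $p(\tau)$. We have $p''+p'=1$, and $A''+A'\le b$ almost everywhere. Therefore
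$$2A(s_0+\tau)-p(s_0+\tau)\le2S+p(s_0)+a(1-e^{-\tau})-\gamma p(\tau).$$
The maximum over $\tau$ of the last two terms is $a-\gamma\log(1+a/\gamma)\le a^2/(2\gamma)$.

Let $h(z)=-z-\log(1-z)=\sum_{j\ge2}z^j/j$. Then $p(s_0)=h(a)\ge a^2/2$, so
$$2A-p\le2S+(1+1/\gamma)\,h(a).\tag{6}$$

**Bounding $h(a)$.** We have $g=h\circ g'$. Apply Jensen's inequality to $h$, after adding the mass $b-\mu(\hat I)$ at zero. Together with the power series of $h$, this gives
$$A(s_0)\ge b\,h(a/b)\ge h(a)/b .$$
Hence $S\ge A(s_0)-p(s_0)\ge h(a)(1-b)/b$. Since $1+1/\gamma=2(1-b)/\gamma$, the right side of (6) is at most $2S+2bS/\gamma=(2-2b)S/\gamma$. This is (5). ∎

### 7.3 Proof of Proposition 2

**The kernels.** Put $k'=\min\{k,n-1-k\}$ and $\beta=(k+k')/n<1$, and let $\delta>0$ be small. Fix a set $R$ of $k$ rows and a set $D$ of $k+k'$ columns. Given a partition $D=D_1\cup D_2$ with $|D_1|=k$, let $Q$ be constant on each of the following blocks and zero elsewhere.

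| Block | $R\times D_1$ | $R^\complement\times D_2$ | $R^\complement\times D^\complement$ |
|---|---|---|---|
| Total mass | $(1-\delta)b$ | $(1-\delta)(\beta-b)$ | $1-(1-\delta)\beta$ |

The rows in $R$ and the columns in $D$ have sum $(1-\delta)/n$. All other sums exceed $1/n$. Neither $r$ nor $c$ depends on the partition.

The actual kernel is the positive matrix $K=(1-\tau)Q+\tau rc^\top$, which has the same marginals. As $\tau\to0$, each of its gains converges to the corresponding gain of $Q$. Indeed, by (3) it exceeds that gain by at most $-\log(1-\tau)$, and the reverse bound follows by fixing $x,y$. This includes $\Delta$, which is the gain when everything is kept. So we may compute with $Q$.

**Two exact gains.** Consider the plan $P_{ij}=Q_{ij}e^{w_{ij}}$. The derivatives of $F$ in $x_i$, $y_j$ and $s$ are $\mu_i-r_i(P)$, $\nu_j-c_j(P)$ and $\sum P_{ij}-1$. At a maximizer of (3) we therefore have
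$$F=\sum_{i,j}P_{ij}w_{ij}=\mathrm{KL}(P\|Q).\tag{7}$$
Let $\phi(t)$ be the relative entropy of Bernoulli$(t)$ with respect to Bernoulli$((1-\delta)t)$. As $\delta\to0$, $\phi(t)\sim\delta^2t/(2-2t)$.

First take $x=t\mathbf 1_R$ and $y=t\mathbf 1_{D_2}$. Choose $t>0$ and $s$ so that $P$ has block masses $b$, $\beta-b$ and $1-\beta$. Both marginals of $P$ are then uniform, so $G(R,D_2)=\Delta=\phi(\beta)$.

Next take $x=t\mathbf 1_R$ and $y=0$. Choose $t>0$ and $s$ so that all rows of $P$ have sum $1/n$. The columns in $D_1$ then have sum $1/n$. Those in $D_2$ have a smaller sum, and hence those in $D^\complement$ have a larger sum. This point satisfies the optimality conditions when all rows and all columns outside $D_2$ are kept. Thus
$$G(I,J)\le\phi(b)\qquad\text{whenever }J\cap D_2=\emptyset .$$

**(i)** The rule outputs the same $(I,J)$ for every partition. Since $|D\setminus J|\ge k'$, we can choose $D_2$ disjoint from $J$. As $\delta\to0$,
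$$\frac{\phi(b)}{\phi(\beta)}\to\frac{b(1-\beta)}{(1-b)\beta}=\rho .$$

**(ii)** We may assume $b\ge1/4$ and $\delta\le1/2$. Now $k'=k$. Choose the partition uniformly at random, and fix the rule's output $(I,J)$, which is independent of it.

By Hoeffding's inequality for sampling without replacement, both $D_1\setminus J$ and $D_2\setminus J$ have at least $k/4$ elements, except with probability $2e^{-k/8}$. When they do, every row has mass at least $(1-\delta)b/(4n)$ on $J^\complement$, so $Q(I^\complement\times J^\complement)\ge b/16$. For small $\delta$, Lemma 1(ii) with $\theta=\delta/(1-\delta)$ gives $G(I,J)\le64\theta^2/b$.

For every partition, $\mathrm{OPT}=\phi(2b)\sim\delta^2b/\gamma$. The ratio is therefore at most $64\gamma/b^2+2e^{-k/8}$. This is $O(\gamma)$, because $k\ge n/4$ and $\gamma\ge1/n$. ∎

### 7.4 Proof of Proposition 3

For $b\le1/4$, Proposition 1 suffices. Let $b>1/4$, and let $S$ be the gain of sorting. Our rule sorts with probability $1/2$ and otherwise runs the procedure below. Gains are nonnegative, so we only need to analyze that procedure when $\mathrm{OPT}>4S$. In this case the optimum comes from a sparse cut.

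**Lemma 2.** *If $\mathrm{OPT}>4S$, there are sets $I,J$ of size at most $k$, vectors $0\le\xi\le\mathbf 1_I$ and $0\le\zeta\le\mathbf 1_J$, and a number $\lambda=2^{-j}\in[\gamma,1]$ with $j$ an integer, such that $\ell(\xi,\zeta)>0$ and*
$$\operatorname{cut}(I,J)\le3\lambda,\qquad\langle r,\mathbf 1_I-\xi\rangle+\langle c,\mathbf 1_J-\zeta\rangle\le4\sqrt\lambda,\qquad\ell(\xi,\zeta)^2\ge\frac{\sqrt{\gamma\lambda}}{100}\,\mathrm{OPT}.$$

*Proof.* Let $(x,y,s)$ attain OPT, and let $I,J$ be the supports of $x,y$. Put $q=Q(I^\complement\times J^\complement)$ and $q'=Q(I\times J)$.

The plan $P_{ij}=Q_{ij}e^{w_{ij}}$ has mass one, so $s=\log\mathbb E_Qe^{x_i+y_j}>0$. Its marginals are exact on $I$ and $J$. Inclusion–exclusion gives
$$e^{-s}q=P(I^\complement\times J^\complement)=1-\mu(I)-\nu(J)+P(I\times J)\ge\gamma+P(I\times J).$$
By (7), $\mathrm{OPT}=\mathrm{KL}(P\|Q)\ge\sum(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. Also $Q_{ij}\le2P_{ij}+2(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. It follows that
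$$q\ge\gamma e^s,\qquad q'\le2q+2\,\mathrm{OPT}.\tag{8}$$

We now truncate. Let $x'=\min\{x,s\}$ and $x''=x-x'$, define $y',y''$ likewise, and put $w'_{ij}=x'_i+y'_j-s$. If $x''_i>0$ or $y''_j>0$, then $w'_{ij}\ge0$. So for every pair,
$$e^{w_{ij}}-e^{w'_{ij}}\ge(e^{x''_i}-1)+(e^{y''_j}-1).$$
In the notation of Section 7.2, truncation therefore lowers $F$ by at most $A_I(0)+\bar A_J(0)\le2S$. Hence $F(x',y',s)\ge\mathrm{OPT}/2$.

Put $\xi=x'/s$, $\zeta=y'/s$ and $\mathcal E=\mathbb E_Q(\xi_i+\zeta_j-1)^2\ge q$. For $t\ge-s$ we have $\psi(t)\ge t^2/(2+s)$; for negative $t=-z$, this follows from $(2+z)e^{-z}\ge2-z$. By (2),
$$\ell(\xi,\zeta)\ge\frac{\mathrm{OPT}}{2s}+\frac{s\,\mathcal E}{2+s}.$$
Let $\lambda_0=\mathcal E+\mathrm{OPT}$. By (8), $\sqrt{\lambda_0}\ge\sqrt\gamma\,e^{s/2}\ge\sqrt\gamma\,(1+s)^2/16$. Squaring the last display gives
$$\ell(\xi,\zeta)^2\ge\frac{\mathrm{OPT}^2}{4s^2}+\frac{\mathrm{OPT}\cdot\mathcal E}{2+s}\ge\frac{\mathrm{OPT}\cdot\lambda_0}{4(1+s)^2}\ge\frac{\sqrt{\gamma\lambda_0}}{64}\,\mathrm{OPT}.$$

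Again by (8), $\operatorname{cut}(I,J)=q+q'\le3\lambda_0$ and $q'\le\min\{1,2\lambda_0\}\le\sqrt{2\lambda_0}$. The quantity $|\xi_i+\zeta_j-1|$ equals $1-\xi_i$ on $I\times J^\complement$ and $1-\zeta_j$ on $I^\complement\times J$. Thus
$$\langle r,\mathbf 1_I-\xi\rangle+\langle c,\mathbf 1_J-\zeta\rangle\le2q'+\sqrt{\mathcal E}\le4\sqrt{\lambda_0}.$$
Finally, round $\min\{\lambda_0,1\}$ up to a power of two to obtain $\lambda$. The first two claims are trivial when $\lambda=1$, and the third follows from $64\sqrt2<100$. ∎

**The relaxation.** Introduce $2n$ Boolean variables. Let $Z_i=1$ mean that row $i$ is kept, and let $Z_j=1$ mean that column $j$ is screened. Then $\operatorname{cut}=\sum Q_{ij}\mathbf 1[Z_i\ne Z_j]$.

Fix an integer $T=O(\gamma^{-2})$ with $\omega:=4T^{-1/4}\le\sqrt\gamma/120$. Consider consistent probability distributions on all sets of at most $T+2$ variables. Conditionally on each assignment of positive probability to at most $T$ variables, we require that:

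- the second moment matrix of $(1,Z)$ is positive semidefinite;
- the expected numbers of kept rows and of kept columns are each at most $k$.

After multiplication by the probability of the assignment, these are semidefinite and linear constraints.

Let $\bar\xi_i$ and $\bar\zeta_j$ be the unconditional probabilities that row $i$ and column $j$ are kept. Add variables $0\le\xi\le\bar\xi$ and $0\le\zeta\le\bar\zeta$, and maximize $\ell(\xi,\zeta)$ subject to
$$\sum_{i,j}Q_{ij}\Pr(Z_i\ne Z_j)\le3\lambda,\qquad\langle r,\bar\xi-\xi\rangle+\langle c,\bar\zeta-\zeta\rangle\le4\sqrt\lambda .$$
Solve this program for each $\lambda=2^{-j}\in[\gamma,1]$. Among those with a positive value $\ell_*$, select the one that maximizes $\ell_*^2/\sqrt\lambda$. If there is none, output empty sets. Lemma 2 supplies a feasible point for some $\lambda$, so the selected program satisfies
$$\ell_*^2\ge\sqrt{\gamma\lambda}\;\mathrm{OPT}/100.\tag{9}$$

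Put $\delta=\|\mu-r\|_1+\|\nu-c\|_1$. Since $\hat I$ collects the largest terms of the sum defining $A(0)$, and $h(z)\ge z^2/2$,
$$S\ge A_{\hat I}(0)\ge\frac b2\sum_{i=1}^n\mu_i\Big(1-\frac{r_i}{\mu_i}\Big)_+^2\ge\frac{\|\mu-r\|_1^2}{32}.$$
The same holds for columns, so $\mathrm{OPT}>4S\ge\delta^2/32$. With (9) and $\lambda\ge\gamma$, we obtain
$$\ell_*\ge\delta\sqrt\gamma/60\ge2\omega\delta.\tag{10}$$
As is customary, we treat semidefinite solutions and Gaussian samples as exact. By (10), the normalized objective $\ell/\delta$ is needed only to an accuracy depending on $b$.

**The rounding.**

1. Choose $t$ uniformly in $\{0,\dots,T-1\}$. Choose $t$ variables independently and uniformly, sample their values from the local distribution, and condition on them.
2. Draw a Gaussian vector with the conditional correlation matrix of $Z$. Threshold each coordinate so that its rounded value has the conditional mean of the variable. Variables of variance zero keep their value. This gives sets $(I_1,J_1)$.
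3. Retain each $i\in I_1$ with probability $\xi_i/\bar\xi_i$, and each $j\in J_1$ with probability $\zeta_j/\bar\zeta_j$. This gives $(I_2,J_2)$.
4. Replace any set with more than $k$ elements by a uniformly random $k$-subset. Output the result $(I_3,J_3)$.

We use two known facts about Step 2. First, two variables that differ with probability $z$ have rounded values that differ with probability $O(\sqrt z)$ (Raghavendra and Tan, 2012, Lemma 5.4). Second, the absolute correlation between functions of two jointly Gaussian variables is at most that between the variables (Gebelein, 1941). Since rounding preserves variances, it does not increase absolute covariances.

By the first fact and Jensen's inequality, $\mathbb E\operatorname{cut}(I_1,J_1)=O(\sqrt\lambda)$. Removing row $i$ changes the cut by at most $r_i$, and removing column $j$ changes it by at most $c_j$. So Step 3 adds at most $4\sqrt\lambda$ in expectation. It also gives $\mathbb E\,\ell(I_2,J_2)=\ell_*$.

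It remains to control Step 4. Conditioning on a Boolean variable $Z_v$ lowers the expected variance of $Z_u$ by $\operatorname{Cov}(Z_u,Z_v)^2/\operatorname{Var}Z_v$, which is at least $4\operatorname{Cov}(Z_u,Z_v)^2$. The average variance starts at no more than $1/4$. Summing over $t$ shows that, after Step 1, the expected average squared covariance is at most $1/(16T)$.

Pairs of rows form a quarter of all pairs. By the second fact, the expected conditional variance of $|I_1|/n$ is thus at most $T^{-1/2}$. Its conditional mean is at most $b$. Hence any given row is removed in Step 4 with probability at most
$$\mathbb E(|I_1|-k)_+/k\le4T^{-1/4}=\omega,$$
and likewise for columns. Using (10) and $\omega\le\sqrt\lambda$, we conclude that
$$\mathbb E\,\ell(I_3,J_3)\ge\ell_*-\omega\delta\ge\ell_*/2,\qquad\mathbb E\operatorname{cut}(I_3,J_3)\le\alpha_4\sqrt\lambda .$$

All sets within the budget satisfy
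$$\ell(I,J)=\mu(I)+\nu(J)-1+Q(I^\complement\times J^\complement)-Q(I\times J)\le\operatorname{cut}(I,J).$$
So $\sigma=\ell_*/(4\alpha_4\sqrt\lambda)$ is at most $1/2$. Lemma 1(i) and (9) now give
$$\mathbb E\,G(I_3,J_3)\ge\frac{\ell_*^2}{16\alpha_4\sqrt\lambda}\ge\frac{\sqrt\gamma}{1600\,\alpha_4}\,\mathrm{OPT}.\qquad∎$$

### 7.5 Proof of Proposition 4

We give three reductions, each creating a gap in the value of OPT. Such a gap limits the ratio of a rule for the following reason. A rule of ratio $\rho$ gains at least $\rho'\,\mathrm{OPT}$ with probability at least $\rho-\rho'$, and it can be repeated. The gain of its output is the value of a concave program, which can be approximated in polynomial time.

The first two reductions use kernels with $\max K_{ij}=1$. Put $M(x,y)=\max_{i,j}(x_i+y_j+\log K_{ij})$. By (3),
$$\Big|G(I,J)-\max_{x,y}\Big\{\frac1n\Big(\sum_ix_i+\sum_jy_j\Big)-M(x,y)\Big\}\Big|\le2\log n.\tag{11}$$

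**Part (i).** Let $\Gamma$ be a bipartite graph on $n$ rows and $n$ columns with no isolated vertex. Call an independent set *admissible* if it has at most $k$ vertices on each side. Set $K_{ij}=1$ on edges and $K_{ij}=e^{-L}$ elsewhere, with $L=n^{d+2}\log2$.

Suppose that an admissible set $I\cup J$ has at least $n+1$ vertices. Then $x=L\mathbf 1_I$ and $y=L\mathbf 1_J$ give $M\le L$. Hence $\mathrm{OPT}\ge L/n-2\log n$.

Suppose instead that all admissible sets have at most $n$ vertices. Take any $x,y\ge0$ with supports of size at most $k$. Their entries are at most $M$, since no vertex is isolated. For $0<\tau<M$, the set $\{i:x_i>\tau\}\cup\{j:y_j>M-\tau\}$ is admissible. Integrating its size over $\tau$ gives $\sum x_i+\sum y_j\le nM$. Hence $\mathrm{OPT}\le2\log n$.

For large $n$, the two bounds differ by a factor larger than $4n^d$. It remains to show that the two cases are NP-hard to distinguish.

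We reduce from deciding whether a graph $(V,E)$ has a clique of size $t\ge4$. Build $\Gamma$ as follows.

- The rows are the elements of $E$, then $k-\binom t2$ padding rows, and then universal rows up to a total of $n$.
- The columns are the elements of $V$, then $n+1-k-|V|+t$ padding columns, and then universal columns up to a total of $n$.
- Each row in $E$ is joined to its two endpoints. Each universal vertex is joined to the whole opposite side.

Since $1/2<b<1$, some polynomially large $n$ makes $k$ an integer, makes all these counts positive, and gives $n+1-k\le k$. No vertex is isolated.

An admissible set with at least $n+1$ vertices meets both sides, so it contains no universal vertex. Let $U\subseteq V$ consist of the columns of $V$ that it omits, and let $e(U)$ be the number of edges inside $U$. The size of the admissible set is at most
$$n+1+\Big[\min\Big\{\binom t2,e(U)\Big\}-|U|\Big]-\Big[\binom t2-t\Big].$$
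This is less than $n+1$ if $|U|>t$. It is also less than $n+1$ if $|U|<t$, because $\binom j2-j<\binom t2-t$ for $0\le j<t$. So $|U|=t$ and $U$ is a clique. Conversely, given a clique $U$ of size $t$, take its edges, the columns $V\setminus U$ and all the padding. They form an admissible set of size $n+1$.

**Part (ii), the bound $1/2$.** Let $b<1/2$; the case $b=1/2$ is covered by the last reduction. Manurangsi (2017, Lemma 9) proves the following under SSEH. For every $\theta>0$, it is NP-hard to distinguish $N\times N$ bipartite graphs containing a biclique with $(1/2-\theta)N$ vertices per side from those containing none with $\theta N$ vertices per side.

Take $\theta<1/2-b$. Pad the graph with isolated vertices to the least $n>N$ for which $bn$ is an integer. Put $L=n\log2$. Let $K_{ij}=e^{-2L}$ on edges and $K_{ij}=e^{-L}$ on non-edges, except that $K_{ij}=1$ for one pair of padding vertices.

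In the first case, for large $N$, there is a $k\times k$ biclique $I\times J$. The vectors $x=L\mathbf 1_I$ and $y=L\mathbf 1_J$ give $M=0$. So $\mathrm{OPT}\ge2bL-2\log n$.

In the second case, take any $I,J$ of size $k$, and $x,y$ as in (1). We have $M\ge0$, and $x_i+y_j\le L+M$ on every non-edge. Because of the padding, every single entry of $x$ and $y$ is also at most $L+M$. A maximal matching of non-edges in $I\times J$ leaves a biclique unmatched, so it leaves at most $\theta N$ vertices per side. Thus
$$\sum_ix_i+\sum_jy_j\le(k+\theta N)(L+M).$$
By (11), $\mathrm{OPT}\le(b+\theta)L+2\log n$. As $\theta$ is arbitrary, no constant ratio above $1/2$ is possible.

**Part (ii), the square root.** View a weighted graph as a symmetric probability distribution $H$ on $V\times V$ with marginal $\pi$. Raghavendra et al. (2012, Theorem 3.5 and Corollary 3.6) prove under SSEH that, for every sufficiently small $\lambda>0$, the following cases are NP-hard to distinguish.

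- *Yes:* some $U\subseteq V$ has $\pi(U)=1/2$ and $H(U\times U^\complement)\le\lambda$.
- *No:* $H(U\times U^\complement)\ge\alpha_5\sqrt\lambda$ whenever $1/10<\pi(U)<9/10$.

By enlarging $\alpha_3$, we may assume that $\gamma$ is small, and in particular that $b\ge1/4$.

Add two vertices $+$ and $-$, each carrying only a loop of mass $1/8$. On $V\times V$, use the weights $\frac38(H+\operatorname{diag}\pi)$. Call the resulting distribution $\bar H$ and its marginal $\bar\pi$. Partition $[0,1]$ into intervals $\Omega_v$ of length $\bar\pi_v$, starting with $\Omega_+$ and $\Omega_-$. Let $\Lambda$ be the measure that spreads the mass $\bar H_{uv}$ uniformly over $\Omega_u\times\Omega_v$.

Choose a multiple $n\ge|V|/\lambda$ of $8$, of polynomial size, with $bn$ an integer. Cut $[0,1]$ into $n$ equal cells, and identify rows and columns with cells. The $\Lambda$-masses of the products of cells form a matrix $Q^0$ with uniform marginals. Let $W$ be the average of the uniform distribution on all pairs and the uniform distribution on the pairs in $\Omega_-\times\Omega_+$. The kernel is
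$$K=Q=(1-\delta)Q^0+\delta W,$$
where $0<\delta\le\lambda$ is a sufficiently small rational constant.

*Yes case.* The set $X=\Omega_+\cup\bigcup_{v\in U}\Omega_v$ has length $1/2$, and $\Lambda(X\times X^\complement)\le\lambda$. Let $I$ consist of the cells inside $X$, and $J$ of the cells inside $X^\complement$. Trim each to at most $k$ cells, without removing cells of $\Omega_\pm$.

Put $t=\gamma+2\lambda$. At most $|V|$ cells straddle the boundary of $X$, so $I$ and $J$ together miss a length of at most $t$. Therefore $\operatorname{cut}(I,J)\le2\lambda+t+\delta\le3t$. Since $I$ avoids $\Omega_-$ and $J$ avoids $\Omega_+$,
$$\ell(I,J)=\tfrac\delta2\big(\mu(I)+\nu(J)\big)\ge\delta/8 .$$
Lemma 1(i) with $\sigma=\delta/(48t)$ gives $\mathrm{OPT}\ge\delta^2/(768\,t)$.

*No case.* Let $|I|,|J|\le k$. Let $f_v$ and $f'_v$ be the fractions of $\Omega_v$ covered by $I^\complement$ and by $J^\complement$. Both have $\bar\pi$-mean at least $1/2$. Put
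$$q=Q^0(I^\complement\times J^\complement)=\sum_{u,v}\bar H_{uv}f_uf'_v .$$
The loops give $\sum\bar\pi_vf_vf'_v\le2q$. The bounds on the means then give $\sum\bar\pi_v(1-f_v)(1-f'_v)\le2q$.

Let $Y=\{v:f_v\ge1/2\}$. The quantity $f_vf'_v+(1-f_v)(1-f'_v)$ is at least $|f_v-\mathbf 1_Y(v)|$, and also at least $\frac12|f'_v-\mathbf 1_{Y^\complement}(v)|$. Hence
$$\|f-\mathbf 1_Y\|_{L^1(\bar\pi)}\le4q,\qquad\|f'-\mathbf 1_{Y^\complement}\|_{L^1(\bar\pi)}\le8q,\qquad\bar H(Y\times Y^\complement)\le13q .$$
If $q\le1/64$, both $Y$ and $Y^\complement$ have $\bar\pi$-mass at least $3/8$. Then $1/6\le\pi(Y\cap V)\le5/6$, and so $13q\ge\frac38\alpha_5\sqrt\lambda$. In all cases we obtain $Q(I^\complement\times J^\complement)\ge q/2\ge\alpha_6\sqrt\lambda$.

Since $r\ge(1-\delta)\mu$ and $c\ge(1-\delta)\nu$, Lemma 1(ii) applies with $\theta=2\delta$ when $\delta$ is small. It gives $\mathrm{OPT}\le16\delta^2/(\alpha_6\sqrt\lambda)$.

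The ratio of the No bound to the Yes bound is $O((\gamma+\lambda)/\sqrt\lambda)$. If $\gamma>0$, take $\lambda=\gamma$ to obtain $O(\sqrt\gamma)$. If $\gamma=0$, take $\lambda$ arbitrarily small, which excludes every positive constant ratio. ∎
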